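# A Sharp Sensitivity Law for Gridless SAR Tomography With Extracted Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A slow unmanned aerial vehicle samples the azimuth signal of a synthetic aperture radar (SAR) far above its Doppler bandwidth. The EMPAST framework of Gao et al. splits the pulses into $L$ interleaved groups and treats the resulting images as multiple measurement vectors (MMV) for atomic norm soft thresholding. This paper asks how faint a scatterer can be reconstructed as a function of $L$, when the recorded pulses are fixed and the regularization parameter is chosen optimally. For large sparse arrays and well-separated scatterers, we determine both ends of the parameter range that yields the correct point cloud. The result holds for any $L$, source correlation and dynamic range. For $K\ge3$ scatterers at least $D$ Rayleigh cells apart, on a uniform or randomly thinned array of aperture $N$, the worst-case critical signal-to-noise ratio is asymptotic to
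$$\max\Big\{\nu,\ \frac{2C_K}{\pi}\frac LD\Big\},\qquad \nu-L\log(1+\nu/L)=\log N,$$
where $C_K$ is an explicit harmonic sum. The first term is the noncoherent detection threshold. The second is linear in $L$, so the integration gain eventually stops, however the method is tuned. The critical value is smallest when the pulses are not split.

**Index Terms**—SAR tomography, atomic norm, multiple measurement vectors, sparse arrays, support recovery.

## I. Introduction

SAR tomography (TomoSAR) separates scatterers that share an azimuth-range pixel by estimating their elevations from several baselines. Sparse reconstruction is a standard tool for this task [2]. Atomic norm soft thresholding (AST) removes the elevation grid [3], and its partially observed version (PAST) handles sparse arrays [4].

Gao et al. [1] observed that a slow platform allows the pulses to be divided into $L$ interleaved subsequences, each of which gives a full-resolution image. Their EMPAST method applies an MMV form of PAST to these extracted measurement vectors (EMMV). This creates a choice that ordinary array processing does not offer: the number of snapshots can be varied while the data stay the same. We ask how the sensitivity of the method depends on that choice.

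Without noise, proportional snapshots behave like a single one [5], and it is well known that repeated snapshots can be averaged [6, Sec. VIII]. Neither fact determines what an optimally tuned MMV estimator does in noise. The bounds in [1], [7], [8] concern denoising error. Recovery of the exact number of sources is understood for sufficiently small noise [9]–[11]. The closest result at finite noise is that of Li and Tang [12]. They give sufficient conditions for one snapshot, a full array and a weighted loss, with a regularization parameter that grows with the dynamic range.

On a grid, correlations between coefficient rows affect the sample size needed by the group lasso [13]. For orthogonal designs, a signal energy of order $\sqrt{L\log N}+\log N$ suffices [14], as in classical noncoherent integration [15]. We show that this order is not sufficient for the gridless estimator, even when the sidelobe interactions between scatterers tend to zero.

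The contributions are the following.

1) We give matching necessary and sufficient conditions on the regularization parameter for partially observed MMV (Theorem 1). To our knowledge, these are the first such conditions with sharp constants for gridless MMV support recovery in noise.
2) We compute the critical signal-to-noise ratio (SNR) for extracted data. It contains a term linear in $L$, which vanishes to first order for uncorrelated sources (Theorem 2).
3) We show that a term of this order remains when only false and missed targets count as errors (Theorem 3).
4) We give two results for arrays of fixed size, including an explicit SNR floor (Propositions 2 and 3).

Section II states the model. Section III determines the admissible regularization parameters. Section IV treats uniform and thinned arrays, and Section V treats arrays of fixed size. Section VI concludes. Theorem 1 is derived in the Appendix.

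*Notations:* $(\cdot)^H$ is the Hermitian transpose, $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural. The letters $c,C$ denote positive constants. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## II. Preliminaries

### A. TomoSAR Imaging

Let $\Omega\subset\{1,\dots,N\}$ have $M$ elements and mean $\bar m$. Define
$$[a(t)]_m=M^{-1/2}e^{2i(m-\bar m)t/N}\ \ (m\in\Omega),\qquad \phi(t)=a(0)^Ha(t),\qquad \chi=\|a'(t)\|^2 .$$
Then $a(s)^Ha(t)=\phi(t-s)$ and $a'(t)\perp a(t)$. Up to a unimodular factor, $a$ has period $\pi N$, and distances between elevations are measured on this circle. One Rayleigh cell has length asymptotic to $\pi$.

One pixel gives the $M\times L$ matrix
$$G=\sum_{k=1}^K a(t_k)\Gamma_k+E. \tag{1}$$
The rows $\Gamma_k\ne0$ are deterministic, and $E$ has independent $\mathcal{CN}(0,1)$ entries. The total SNR of scatterer $k$ is $P_k=\|\Gamma_k\|^2$, and $P_{\min}=\min_kP_k$.

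### B. Gridless CS

The estimator solves
$$\min\ \tfrac12\Big\|G-\sum_n a(s_n)X_n\Big\|_F^2+\tau\sum_n\|X_n\| \tag{2}$$
over finite lists of distinct elevations $s_n$ and nonzero rows $X_n$. The semidefinite program and Vandermonde decomposition in [1] compute such a minimizer. Our $\tau$ is the parameter of [1] divided by $\sqrt{\sigma M}$, where $\sigma$ is the noise variance.

We use the standard optimality conditions [3]. A list is optimal if and only if its residual $V$ satisfies
$$a(s_n)^HV=\tau X_n/\|X_n\|,\qquad \|a(t)^HV\|\le\tau\ \text{ for all }t. \tag{3}$$
All optimal lists have the same residual. Both facts remain true when $s_n$ and $t$ are confined to a closed set.

Fix a tolerance $\delta\in(0,1]$ and let $J_k=[t_k-\delta,t_k+\delta]$. The tolerance of [1] is about $\pi/8$. We say that (2) *succeeds at $\tau$* if some minimizer has exactly $K$ atoms, one in each $J_k$.

### C. EMMV Construction

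**Proposition 1.** Suppose that the azimuth signals and the focusing reference are square integrable, with spectra in a common interval shorter than $\mathrm{PRF}/L$, where PRF is the pulse repetition frequency. Suppose that the noise is white Gaussian. Then the normalized EMMV satisfy (1) with
$$\Gamma_k=\gamma_k\mathbf 1^T/\sqrt L, \tag{4}$$
and $G\mathbf 1/\sqrt L$ is the ordinary measurement focused from all pulses.

*Proof.* Let $s$ be the signal at one element and $f$ the reference for the pixel. Parseval's identity for sampled band-limited functions gives
$$\sum_{n\equiv l\ (\mathrm{mod}\ L)}(s\bar f)(n/\mathrm{PRF})=\frac{\mathrm{PRF}}L\int s\bar f ,$$
which does not depend on $l$. The same identity for $|f|^2$ shows that the $L$ noise terms have equal variance. They are independent because they use disjoint pulses. Summing over $l$ restores all pulses. ∎

Thus $P_k=|\gamma_k|^2$ is fixed by the flight and does not depend on $L$. The case $L=1$ is PAST on the ordinary images.

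## III. Choosing the Regularization Parameter

### A. Assumptions

In this section the rows $\Gamma_k$ are arbitrary. All quantities may depend on $N$. Let $\Delta$ be the least distance between scatterers, with $\Delta=N$ if $K=1$. Define
$$\varrho(d)=\max_{0\le p\le3}\ \sup_{|t|\ge d}|\phi^{(p)}(t)|,\qquad \mu=\max_k\sum_{j\ne k}\varrho(|t_j-t_k|/3).$$
We assume:

- **A1.** $1-|\phi(t)|^2\ge c_0\min(1,|t|^2)$ for a fixed $c_0>0$.
- **A2.** $M=N^{1-o(1)}$, and $\varrho(R_0)\to0$ for some $R_0=N^{o(1)}$.
- **A3.** $K=N^{o(1)}$, $\Delta\to\infty$ and $\mu\to0$.

There is no restriction on $L$ or on the ratios $P_j/P_k$.

### B. Noise and Interference Levels

Let $\nu>0$ solve
$$\nu-L\log(1+\nu/L)=\log N. \tag{5}$$
Then $\log N\le\nu\le\log N+\sqrt{2L\log N}$, and $\nu$ has the order of this upper bound. It is asymptotic to $\log N$ when $L=o(\log N)$, and to $\sqrt{2L\log N}$ when $L/\log N\to\infty$.

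The effect of a scatterer at distance $d$, seen at offset $h$ from another scatterer, is described by
$$\kappa(h,d)=\frac{\phi(h)\big[\phi(d-h)-\overline{\phi(h)}\phi(d)\big]-\chi^{-1}\mathrm{Re}\big[\overline{\phi(h)}\phi'(h)\big]\phi'(d)}{1-|\phi(h)|^2}.$$
Put
$$c_{jk}=\frac{\Gamma_j\Gamma_k^H}{\sqrt{(L+P_j)(L+P_k)}},\qquad \vartheta_k(h)=2\,\mathrm{Re}\sum_{j\ne k}c_{jk}\,\kappa(h,t_j-t_k), \tag{6}$$
and $\vartheta=\max_k\sup_{0<|h|\le\Delta/3}\vartheta_k(h)$. The Appendix shows that $\vartheta=O(\mu)$.

### C. The Admissible Window

**Theorem 1.** Assume A1–A3, fix $\varepsilon\in(0,1)$, and put $B=\nu+\mu L$. W.h.p. the following hold simultaneously for all $\tau>0$.

(i) If
$$\max\{\nu,L\vartheta\}+\varepsilon B\ \le\ \tau^2-L\ \le\ (1-\varepsilon)P_{\min},$$
then (2) succeeds and its minimizer is unique.

(ii) If (2) succeeds, then
$$\max\{\nu,L\vartheta\}-\varepsilon B\ \le\ \tau^2-L\ \le\ (1+\varepsilon)P_{\min}+\varepsilon B .$$

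Since (ii) holds for all $\tau$ at once, it covers every data-dependent tuning rule.

The term $L\vartheta$ has a simple interpretation. Soft thresholding leaves a residual of size $\tau\approx\sqrt L$ at each bright scatterer. For correlated scatterers, these residuals interfere through the sidelobes and change $\|a(t)^HV\|^2$ by an amount of order $\mu L$. This is small compared with $\tau^2$. However, noise already uses the amount $L$ of the bound in (3), so the interference must fit within $\tau^2-L$.

## IV. Results for Uniform and Thinned Arrays

### A. Settings

Let $K$ be fixed and $\Delta\ge\pi D$, where $D\to\infty$ arbitrarily slowly and $D=o(N)$. The array is either full or a uniformly random $M$-subset, as in the simulations of [1]. In the second case we assume $M=N^{1-o(1)}$ and $D^2\log N=o(M)$.

Let $\mathrm j_0(h)=\sin h/h$, $\mathrm j_1=-\mathrm j_0'$ and $\mathrm j_2=3\mathrm j_1/h-\mathrm j_0$ be the spherical Bessel functions.

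**Lemma 1.** W.h.p. A1–A3 hold with $\mu=O(1/D)$. Uniformly for bounded $h\neq0$ and $\Delta\le|d|\le\pi N/2$,
$$\kappa(h,d)=\frac{\sin h\,\big(\mathrm j_2(h)\cos d-\mathrm j_1(h)\sin d\big)}{d\,(1-\mathrm j_0(h)^2)}+o(1/D). \tag{7}$$
Uniformly for these $d$ and all $0<|h|\le\Delta/3$,
$$|\kappa(h,d)|\le 1/|d|+o(1/D). \tag{8}$$

*Proof.* The full array has pattern $\phi_N(t)=\sin t/(N\sin(t/N))$. On $|t|\le3\pi N/4$, its derivatives of order at most three are $O(1/(1+|t|))$. It converges locally to $\mathrm j_0$ in $C^3$.

For a random subset, first center the positions at $(N+1)/2$. Apply Hoeffding's inequality for sampling without replacement [18] on a grid of step $1/N$. W.h.p. the pattern and its first three derivatives differ from those of $\phi_N$ by $O(\sqrt{\log N/M})=o(1/D)$. Recentering at $\bar m$ multiplies the pattern by $e^{i\beta t}$, with $\beta$ of the same order. This preserves the estimate because $|t\phi_N^{(p)}(t)|\le C$. Assumptions A1–A3 and the bound on $\mu$ follow, with $R_0=\log N$.

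For bounded $x$ and $p\le2$, we have $\phi^{(p)}(d-x)=d^{-1}\sin^{(p)}(d-x)+o(1/D)$. Insert this in the definition of $\kappa$, using Taylor's formula for $|h|\le1$ as in Appendix A. Since $\chi\to1/3$, the numerator becomes
$$d^{-1}\mathrm j_0(h)\big[\sin(d-h)-\mathrm j_0(h)\sin d+3\mathrm j_1(h)\cos d\big].$$
The identities $\cos h-\mathrm j_0=-h\mathrm j_1$ and $3\mathrm j_1-\sin h=h\mathrm j_2$ give (7).

Bessel's inequality for the Legendre expansion of $e^{ihx}$ on $[-1,1]$ gives $\mathrm j_0^2+3\mathrm j_1^2+5\mathrm j_2^2\le1$. Hence
$$\frac{\sin^2h\,(\mathrm j_1^2+\mathrm j_2^2)}{(1-\mathrm j_0^2)^2}\le\frac{\sin^2h}{3(1-\mathrm j_0^2)}\le1 .$$
The last step is the inequality $\csc^2h\ge h^{-2}+1/3$. It follows from the Laurent series for $|h|<\pi$ and is immediate otherwise. By Cauchy–Schwarz, (8) holds for $|h|\le R_1$, for any fixed $R_1$. For $R_1<|h|\le\Delta/3$, the definition gives $|\kappa|\le C\varrho(R_1)/D$. Letting $R_1\to\infty$ after $N\to\infty$ proves (8). ∎

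### B. Critical SNR

Let $C_K$ be the sum of the first $K-2$ terms of $1,1,\frac12,\frac12,\frac13,\frac13,\dots$

**Theorem 2.** Consider extracted data (4) in the above setting with $K\ge3$. Fix $\varepsilon\in(0,1)$ and put
$$P^*(L)=\max\Big\{\nu,\ \frac{2C_K}{\pi}\frac LD\Big\}. \tag{9}$$

(i) For every sequence of scenes with $P_{\min}\ge(1+\varepsilon)P^*$, there is a choice of $\tau$ at which EMPAST succeeds w.h.p.

(ii) There are scenes with $P_{\min}=(1-\varepsilon)P^*$ for which, w.h.p., EMPAST succeeds at no $\tau$.

*Proof.* Note that $B=O(P^*)$.

(i) Every $c_{jk}$ involving the weakest scatterer has modulus at most $\sqrt{P_{\min}/L}$. Such terms contribute
$$O(\sqrt{LP_{\min}}/D)=O(\sqrt{P^*P_{\min}/D})=o(P_{\min})$$
to $L\vartheta$. Each sum in (6) has at most $K-2$ other terms. The $n$-th neighbor on either side is at distance at least $n\pi D$. By (8),
$$L\vartheta\le 2C_KL/(\pi D)+o(P_{\min}).$$
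Apply Theorem 1(i) with $\tau^2=L+(1-\varepsilon')P_{\min}$ and a sufficiently small fixed $\varepsilon'$.

(ii) Place one scatterer at $0$. Place $K-2$ others at the points $\pm\pi(n\lceil D\rceil+\frac12)$, $n\ge1$, nearest to $0$. Give all of these an SNR larger than $P^*$ with $P_k/L\to\infty$. Choose real amplitudes so that a neighbor at $d$ has sign $-\mathrm{sgn}(\sin d/d)$ relative to the central one. Place the weakest scatterer at $\pi N/2$.

The main term of (7) tends to $-\sin d/d$ as $h\to0$. Hence $\vartheta\ge(2C_K/\pi-o(1))/D$. The two inequalities of Theorem 1(ii), applied with a small $\varepsilon'$, are then incompatible. ∎

### C. False Targets

Our definition of success rejects a scatterer that is reported as two nearby points. The next result ignores such errors. It concerns a parameter $\tau$ shared by the pixels of an image.

**Theorem 3.** In the same setting, suppose that $L/(D^2\log N)\to\infty$. Consider extracted data from three pixels:

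1) an empty pixel;
2) a pixel with scatterers at $0$ and $d=\pi(\lceil D\rceil+\frac12)$, with $P_k/L\to\infty$ and real amplitudes of relative sign $\sin d$;
3) a pixel with one scatterer of SNR $L/(20D)$.

W.h.p., for every $\tau$, at least one of the following occurs: the output for pixel 1 is nonzero, every minimizer for pixel 2 has an atom outside $J_1\cup J_2$, or the output for pixel 3 is zero.

*Proof.* If $\tau^2\le L$, Lemma 2(c) and (3) show that the first output is nonzero. For pixel 3, Lemma 2(a) gives
$$\sup_t\|a(t)^HG\|^2\le L+(0.05+o(1))L/D.$$
Its output is therefore zero if $\tau^2\ge L+0.06L/D$.

In the remaining range, apply Lemma 3 to pixel 2. Both atoms of the restricted minimizer are nonzero by (17). By (7), for $k=1,2$,
$$\vartheta_k(h)=-\frac{2}{\pi D}\,\frac{\sin h\ \mathrm j_1(h)}{1-\mathrm j_0(h)^2}+o(1/D).$$
This is at most $-c/D$ for $0<|h|\le2$. The restricted minimizer therefore satisfies (3) on $J_1\cup J_2$, so it solves (2) with elevations confined to that set.

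At $h=5\pi/4$, we have $\vartheta_k(h)>0.062/D$ for large $N$, so its residual violates (3). An unrestricted minimizer supported in $J_1\cup J_2$ would have this same residual, which is impossible. ∎

### D. Parameter Sensitivity

The function $P^*(L)$ increases with $L$, and $P^*(1)\sim\log N$. Extraction costs nothing to first order when $L=o(\log N)$. It costs a factor of order $\sqrt{L/\log N}$ for $\log N\lesssim L\lesssim D^2\log N$. Beyond that range, the required SNR *per extracted measurement* stays at $2C_K/(\pi D)$, so further measurements of the same quality no longer lower it.

This floor is caused by the coherence in (4). For mutually orthogonal rows, $\vartheta=0$, and Theorem 1 gives success whenever $P_{\min}\ge(1+\varepsilon)\nu+\varepsilon L/D$.

The parameter proposed in [1] satisfies
$$\tau^2-L\sim\Big(\tfrac{128}{49}\log17-1\Big)L+\tfrac{64}{49}\log N\approx6.40L+1.31\log N .$$
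This exceeds the lower end of the window, because $\nu\le5L+1.1\log N$ and $\vartheta\to0$. By Theorem 1, it is the critical SNR for that tuning.

## V. Arrays of Fixed Size

Here $\Omega$ is arbitrary and fixed. Problem (2) is invariant under unitary transformations of the snapshots. Extracted data can therefore be written as $G=[\lambda g+z,\ Z]$. The first column is the ordinary measurement, $\lambda>0$ is a brightness factor, and $Z$ consists of $L-1$ columns of pure noise.

Averaging (3) over the circle gives
$$\|V\|_F^2\le M\tau^2. \tag{10}$$
In particular, the estimate $\hat X=G-V$ satisfies $\hat X/\lambda\to[g,0]$ as $\lambda\to\infty$.

### A. Accuracy

**Proposition 2.** Let $\hat x_1$ be the PAST estimate from the first column, and let $\hat x_L$ be the first column of $\hat X$. For every $g$, $\tau$ and noise realization,
$$\sup_{\lambda>0}\|\hat x_1-\lambda g\|\le\liminf_{\lambda\to\infty}\|\hat x_L-\lambda g\|.$$

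*Proof.* Let $\|\cdot\|_{\mathcal A}$ be the atomic norm, and put
$$\mathcal F=\{v:\ \sup_t|a(t)^Hv|\le\tau,\ \ \mathrm{Re}\,v^Hg\ge\tau\|g\|_{\mathcal A}\}.$$
PAST is nonexpansive and maps $\lambda g+v$ to $\lambda g$ for every $v\in\mathcal F$. The left side is therefore at most $\mathrm{dist}(z,\mathcal F)$, as in [17].

By (3), $\mathrm{Re}\,\mathrm{tr}(V^H\hat X)\ge\tau\|\hat x_L\|_{\mathcal A}$. Dividing by $\lambda$ shows that every limit point of the first column $v$ of $V$ lies in $\mathcal F$. Since $\hat x_L-\lambda g=z-v$, the right side is at least $\mathrm{dist}(z,\mathcal F)$. ∎

### B. SNR Floor

Let $M\ge3$, $A=[a(t_1),a(t_2)]$ and $g=A\gamma$. Take $|\gamma_1|=|\gamma_2|=1$ and $\bar\gamma_1\gamma_2\phi(t_2-t_1)=-\varphi$ with $0<\varphi<1$. Assume that no atom from $J_1$ is parallel to one from $J_2$, and that $g$ has no other representation with elevations in $J_1\times J_2$. Both conditions hold for a full array with $N\ge4$ when the intervals are disjoint.

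**Proposition 3.** Let $\Pi$ project onto the orthogonal complement of the range of $A$. If EMPAST succeeds at $\tau$ for arbitrarily large $\lambda$, then
$$\Big(M-\frac2{1-\varphi}\Big)\tau^2\ge\|\Pi Z\|_F^2 .$$

*Proof.* By compactness and the assumptions, the two estimated elevations tend to $t_1,t_2$, and their rows divided by $\lambda$ tend to $[\gamma_k,0]$. Any limit point $V$ of the residuals thus satisfies $A^HV=\tau[\gamma,0]$. The last $L-1$ columns of $\Pi V$ equal $\Pi Z$. Since $A^HA\gamma=(1-\varphi)\gamma$,
$$\|V\|_F^2\ge\frac{2\tau^2}{1-\varphi}+\|\Pi Z\|_F^2 .$$
Now apply (10). ∎

As $L\to\infty$, $\|\Pi Z\|_F^2/L\to M-2$ in probability. Such a $\tau$ can then exist only if $M(1-\varphi)>2$, and it must satisfy
$$\frac{\tau^2}{L}\ge1+\theta_0-o(1),\qquad \theta_0=\frac{2\varphi}{M(1-\varphi)-2}.$$
For a lone scatterer with fixed $P/L$, we have $\sup_t\|a(t)^HG\|^2/L\to1+P/L$. The same $\tau$ therefore misses it whenever $P/L<\theta_0$, although its total SNR tends to infinity.

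## VI. Conclusion

We have determined the regularization parameters for which partially observed MMV atomic norm soft thresholding returns the correct point cloud. For extracted data, this gives the law (9): splitting the pulses first incurs the noncoherent integration loss and then a sidelobe floor that no tuning removes.

The sharp constants are asymptotic and require the separation to grow, so they do not describe scatterers within one Rayleigh cell. The results concern the output of (2), before any pruning or refitting, under white noise and with the same pulses for every $L$. They do not account for the improvements on flight data reported in [1].

## Appendix: Derivation of Theorem 1

We use the primal-dual witness method [16], with a restricted nonlinear least-squares problem as in [12]. The new step is an expansion of the dual polynomial that is accurate on the scale of $\tau^2-L$, which may be much smaller than $\tau^2$.

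Put
$$\Theta=\tau^2-L,\qquad\Psi=B+|\Theta|,\qquad S^2=L+\Psi .$$
Then, for large $N$,
$$\tau\le S,\quad \log N\le\Psi,\quad \mu S^2\le2\Psi,\quad \mu S=o(\sqrt\Psi),\quad S\sqrt{\log N}=O(\Psi). \tag{11}$$
All estimates below are uniform in $\tau$, the scatterer indices and the elevations.

### A. Test Vectors

We may assume $R_0\to\infty$. Let $R=\min(R_0,\Delta/3)$, so that $R\to\infty$ and $\varrho(R)\to0$. Define
$$\mathcal Z_k=\{t:|t-t_j|\ge|t_j-t_k|/3+2\ \text{ for all }j\ne k\},\qquad \mathcal U_k=\{t:|t-t_k|\le R+1\}.$$
For large $N$, the sets $\mathcal Z_k$ cover the circle and $J_k\subset\mathcal U_k\subset\mathcal Z_k$. When $k$ is fixed, write $\mu_j=\varrho(|t_j-t_k|/3)$, so that $\sum_{j\ne k}\mu_j\le\mu$.

A *test vector* on a set is a vector $\sum_{p=0}^2\int a^{(p)}d\lambda_p$, where the complex measures $\lambda_p$ are carried by that set and have total variation $O(1)$. We call this total variation the *mass*.

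For a base point $s$ and an offset $h\ne0$, put
$$w=\frac{a(s+h)-\phi(h)a(s)}{\sqrt{1-|\phi(h)|^2}},\qquad u=\frac{\overline{\phi(h)}\,[a(s+h)-\phi(h)a(s)]+\chi^{-1}\mathrm{Re}[\overline{\phi(h)}\phi'(h)]\,a'(s)}{1-|\phi(h)|^2}.$$
Using $a'(s)^Ha(t)=-\phi'(t-s)$, we obtain
$$\|w\|=1,\qquad w,u\perp a(s),\qquad \mathrm{Re}\,u^Ha'(s)=0,\qquad u^Ha(s+d)=\kappa(h,d). \tag{12}$$

For $|h|>1$, A1 shows that $w$ and $u$ are test vectors on $\{s,s+h\}$. For $|h|\le1$, they are test vectors on the segment from $s$ to $s+h$. To see this, write
$$a(s+h)=a(s)+ha'(s)+\int_0^h(h-x)a''(s+x)\,dx,$$
and use $\phi(h)=1+O(h^2)$, $\phi'(h)=-\chi h+O(h^2)$ and $\chi\ge c_0$. The first-order terms in the numerator of $u$ cancel. For $|h|>R$, both $u$ and $w-a(s+h)$ have mass $o(1)$.

It follows that $\kappa$ and $\partial_d\kappa$ are $O(\mu_j)$ for $|h|\le\Delta/3$ and $d$ within distance one of $t_j-t_k$. Hence $\vartheta=O(\mu)$. Also, $\vartheta_k(h)=o(\mu)$ for $R<|h|\le\Delta/3$.

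### B. Noise Estimates

Let $H=EE^H-LI$, $\xi_k=E\Gamma_k^H/\sqrt{P_k}$ and $\mathcal U=\bigcup_k\mathcal U_k$.

**Lemma 2.** W.h.p. the following hold for $p,q\le2$.

(a) For all $s,t,k$, we have $a^{(p)}(s)^HHa^{(q)}(t)=O(\nu)$ and $a^{(p)}(t)^H\xi_k=O(\sqrt{\log N})$.

(b) For $s,t\in\mathcal U$, these quantities are $o(\nu)$ and $o(\sqrt{\log N})$, respectively.

(c) The supremum of $a(t)^HHa(t)$ is $(1+o(1))\nu$, both over the circle and over the complement of $\mathcal U$.

*Proof.* For fixed unit vectors $v,v'$, the quantity $v^HHv'$ is a sum of $L$ independent centered subexponential variables. By Bernstein's inequality [19], its moment norm of order $x\ge1$ is at most $C(\sqrt{Lx}+x)$. That of $v^H\xi_k$ is at most $C\sqrt x$.

Expand the atoms in Taylor series and use $\|a^{(n)}\|\le2^n$. The triangle inequality gives the same moment bounds for suprema over unit intervals in $s$ and $t$. For a set covered by $n$ unit intervals, take $x=\log(nK)$ and apply Markov's inequality with a union bound. The circle needs $n=O(N)$, and $\mathcal U$ needs $n=O(KR)=N^{o(1)}$. This proves (a) and (b).

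The variable $\|a(t)^HE\|^2$ has the gamma distribution with shape $L$. It exceeds $L+y$ with probability at most $e^{-\mathcal I(y)}$, where $\mathcal I(y)=y-L\log(1+y/L)$. Convexity gives $\mathcal I((1+\eta)\nu)\ge(1+\eta)\log N$ for fixed $\eta>0$. A union bound on a grid of step $1/\log N$, with (a) controlling the derivative, proves the upper bound in (c).

For the lower bound, Stirling's formula shows that the density at $L+y$ is at least $c\sqrt L\,(L+y)^{-1}e^{-\mathcal I(y)}$. Fix $\eta\in(0,\frac12)$ and integrate over $[(1-2\eta)\nu,(1-\eta)\nu]$. Since $\nu\ge c\sqrt L$, this gives
$$p_0:=\Pr\{a(t)^HHa(t)>(1-2\eta)\nu\}\ge c\eta N^{-1+\eta}.$$

Count these exceedances at the $(1-o(1))N$ points $\pi n$ outside $\mathcal U$. Each indicator is an even function of a Gaussian vector, so its Hermite expansion has no linear term. By Mehler's formula, the indicators at $s$ and $t$ have covariance at most $p_0|\phi(t-s)|^2$. Parseval's identity gives $\sum_{n=1}^N|\phi(\pi n)|^2=N/M$. By Chebyshev's inequality and A2, the probability of no exceedance is $O(1/(p_0M))\to0$. ∎

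The rest of the argument is deterministic on this event.

### C. The Restricted Problem

Minimize the objective of (2) over $K$ elevations $\hat t_k\in J_k$ and rows $\hat\Gamma_k$, now allowing zero rows. A minimizer exists by compactness and coercivity. Fix any minimizer and set
$$\hat a_k=a(\hat t_k),\qquad e_k=\hat t_k-t_k,\qquad F_k=a(t_k)\Gamma_k-\hat a_k\hat\Gamma_k,$$
$$W_k=E+\sum_{j\ne k}F_j,\qquad G_k=a(t_k)\Gamma_k+W_k,\qquad Y_k=\hat a_k^HG_k .$$
The residual is $V=G_k-\hat a_k\hat\Gamma_k$ for every $k$. Optimality in the $k$-th block gives
$$\hat\Gamma_k=\alpha_kY_k,\qquad \alpha_k=(1-\tau/\|Y_k\|)_+,$$
and $\hat t_k$ maximizes over $J_k$ the function
$$\|a(t)^HG_k\|^2=|\phi(t-t_k)|^2P_k+2\,\mathrm{Re}\big[\phi(t-t_k)\,a(t)^HW_k\Gamma_k^H\big]+\|a(t)^HW_k\|^2. \tag{13}$$
If $\hat\Gamma_k=0$, we move $\hat t_k$ to such a maximizer, which changes no residual.

*Step 1: a bound independent of the dynamic range.* Let $r_k=\|\Gamma_k-\hat\Gamma_k\|+|e_k|\sqrt{P_k}$ and $r=\max_kr_k$. Since
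$$F_j=(a(t_j)-\hat a_j)\Gamma_j+\hat a_j(\Gamma_j-\hat\Gamma_j),$$
we have $\|a^{(p)}(t)^HF_j\|\le\mu_jr$ for $t\in\mathcal Z_k$, $j\ne k$ and $p\le2$. Thus $a(t)^HW_k$ and its derivative have norm at most $n_0=CS+\mu r$ on $J_k$.

Compare (13) at $\hat t_k$ and $t_k$. By A1,
$$c_0e_k^2P_k\le C|e_k|\sqrt{P_k}\,n_0+n_0^2,$$
so $|e_k|\sqrt{P_k}\le Cn_0$. Moreover, $\|\Gamma_k-\hat\Gamma_k\|\le\|\Gamma_k-Y_k\|+\tau\le Cn_0$. Hence $r\le C(S+\mu r)$, and $r=O(S)$. For every test vector $v$ on $\mathcal Z_k$, we conclude that
$$\|v^HF_j\|=O(\mu_jS)\quad(j\ne k),\qquad \|v^HW_k\|=O(S). \tag{14}$$

*Step 2: the effective noise.* For test vectors $v,v'$ on $\mathcal Z_k$ and every index $l$,
$$v^HW_k\Gamma_l^H/\sqrt{P_l}=v^H\xi_l+O(\mu S), \tag{15}$$
$$v^HW_kW_k^Hv'=Lv^Hv'+v^HHv'+o(\Psi). \tag{16}$$
Equation (15) follows from (14). Its right side is $O(\sqrt\Psi)$, and it is $o(\sqrt\Psi)$ for test vectors on $\mathcal U_k$.

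In (16), the terms with two factors $F_j$ sum to $O(\mu^2S^2)=o(\Psi)$. For the mixed terms, the formula for $\hat\Gamma_j$ gives
$$v'^HF_j=\zeta_j\Gamma_j/\sqrt{P_j}-\alpha_j(v'^H\hat a_j)\,\hat a_j^HW_j$$
for a scalar $\zeta_j$. We have $v'^H\hat a_j=O(\mu_j)$, so (14) implies $\zeta_j=O(\mu_jS)$. In addition,
$$v^HEW_j^H\hat a_j=Lv^H\hat a_j+v^HH\hat a_j+O(\mu S^2)=O(\Psi).$$
Therefore $v^HEF_j^Hv'=O(\mu_jS\sqrt{\log N}+\mu_j\Psi)=O(\mu_j\Psi)$. Summing over $j$ proves (16).

*Step 3: refined estimates.* On $J_k$, the middle term of (13) and its derivative are now $o(\sqrt{P_k\Psi})$. The last term is $L+o(\Psi)$. Taking the maximum in (13), and repeating the comparison of Step 1, gives
$$\|Y_k\|^2=L+P_k+o(P_k+\Psi),\qquad e_k^2P_k=o(\Psi). \tag{17}$$

### D. Expansion of the Dual Polynomial

**Lemma 3.** Fix $\eta>0$. Let $\hat\Gamma_k\ne0$, and let $t=\hat t_k+h\in\mathcal Z_k$ with $h\ne0$. Then
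$$\frac{\tau^2-\|a(t)^HV\|^2}{1-|\phi(h)|^2}=\Theta+o(\Psi)-\begin{cases}L\vartheta_k(h),&|h|\le R\text{ and }P_k\ge\eta\Psi,\\ a(t)^HHa(t),&|h|>R.\end{cases} \tag{18}$$

*Proof.* First assume $P_k\ge\eta\Psi$. By (17), $e_k=o(1)$ and $\|Y_k\|^2\sim L+P_k$. The maximum in (13) is thus interior, so $\mathrm{Re}\,[a'(\hat t_k)^HVY_k^H]=0$. Also, $\hat a_k^HV=\tau Y_k/\|Y_k\|$.

Take $w,u$ with base point $\hat t_k$, and expand
$$a(t)=\phi(h)\hat a_k+\sqrt{1-|\phi(h)|^2}\,w.$$
The left side of (18) is then exactly
$$\tau^2-\|w^HV\|^2-\frac{2\tau}{\|Y_k\|}\,\mathrm{Re}\,(u^HVY_k^H). \tag{19}$$
For $v\in\{w,u\}$, orthogonality to $\hat a_k$ gives
$$v^HV=v^HW_k+v^Ha(t_k)\Gamma_k,\qquad v^Ha(t_k)=-e_kv^Ha'(\hat t_k)+O(e_k^2).$$
By (15)–(17),
$$\|w^HV\|^2=L+w^HHw+o(\Psi).$$
By Lemma 2, $w^HHw$ is $o(\nu)$ for $|h|\le R$, and is $a(t)^HHa(t)+o(\nu)$ for $|h|>R$.

Since $Y_k=\phi(-e_k)\Gamma_k+\hat a_k^HW_k$, we have
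$$u^HVY_k^H=u^HW_kW_k^H\hat a_k+\phi(e_k)\sqrt{P_k}\,u^H\xi_k+u^Ha(t_k)\,\Gamma_kY_k^H+\phi(e_k)\sum_{j\ne k}u^HF_j\Gamma_k^H. \tag{20}$$
We estimate the real parts of these four terms after multiplication by $\tau/\|Y_k\|\le1$. Recall that $u$ is either a test vector on $\mathcal U_k$ or has mass $o(1)$.

The first term contributes $o(\Psi)$ by (12), (16) and Lemma 2. The second contributes $O(\tau|u^H\xi_k|)=o(S\sqrt{\log N})=o(\Psi)$.

For the third term, $\Gamma_kY_k^H=P_k+O(e_k^2P_k)+o(\sqrt{P_k\Psi})$. By (12), the first-order part of $u^Ha(t_k)$ is purely imaginary. The real part of the product is therefore
$$O(e_k^2P_k)+o(|e_k|\sqrt{P_k\Psi})=o(\Psi).$$

If $|h|>R$, the fourth term contributes $o(\mu S^2)=o(\Psi)$ by (14). Suppose that $|h|\le R$, and let $b=\Gamma_k^H/\sqrt{P_k}$. Equations (15) and (17) for index $j$ give $Y_jb=\Gamma_jb+o(\sqrt\Psi)$. Hence
$$u^HF_jb=(1-\alpha_j)\,u^Ha(t_j)\,\Gamma_jb+o(\mu_j\sqrt\Psi).$$
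We also have
$$(1-\alpha_j)\sqrt{P_j}=\tau\sqrt{\frac{P_j}{L+P_j}}+o(S)+O(\sqrt\Psi).$$
Indeed, if $P_j\le2\Psi$, both main terms are $O(\sqrt\Psi)$. Otherwise, (17) gives $\|Y_j\|>\tau$ and $\|Y_j\|^2\sim L+P_j$.

Finally, $u^Ha(t_j)=\kappa(h,t_j-t_k)+o(\mu_j)$ because $e_k=o(1)$. After multiplication by $\tau/\|Y_k\|$, the fourth term equals
$$\tau^2\sum_{j\ne k}c_{jk}\kappa(h,t_j-t_k)+o(\mu S^2)+O(\mu S\sqrt\Psi).$$
Both errors are $o(\Psi)$ by (11). Replacing $\tau^2$ by $L$ costs $O(\mu\Psi)$. Substitution in (19) proves (18) when $P_k\ge\eta\Psi$.

It remains to treat $P_k<\eta\Psi$ and $|h|>R$. Delete the $a'$ term from $u$. Then (19) holds without stationarity, and $u$ still has mass $o(1)$ and is orthogonal to $\hat a_k$. Since $\Gamma_kY_k^H=O(\Psi)$, each term of (20) is $o(\Psi)$. The estimate of $\|w^HV\|^2$ is unchanged. ∎

### E. Completion of the Proof

Let $Q=\max\{\nu,L\vartheta\}$, so that $Q=O(B)$.

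*Sufficiency.* Under (i), $\Psi=O(\Theta-Q)$, and $P_k\ge\eta\Psi$ for some $\eta>0$ depending on $\varepsilon$. By (17), $\|Y_k\|>\tau$ for every $k$, so all $K$ rows are nonzero. By Lemmas 2 and 3, the left side of (18) is at least $\Theta-Q-o(\Psi)>0$.

The sets $\mathcal Z_k$ cover the circle. Thus (3) holds, with strict inequality away from the points $\hat t_k$. The restricted minimizer therefore solves (2), and every minimizer is supported on these points. The Gram matrix of the $\hat a_k$ is strictly diagonally dominant because $\mu\to0$, so the rows are unique as well.

*Necessity.* A successful minimizer of (2) is a restricted minimizer with all rows nonzero. Hence $\|Y_k\|>\tau$, and (17) gives the upper bound in (ii).

The left side of (18) is nonnegative by (3). The second case of (18) and Lemma 2(c) give $\Theta\ge\nu-o(\Psi)$. The first case gives $\Theta\ge L\vartheta_k(h)-o(\Psi)$ whenever $P_k\ge\Psi$ and $|h|\le R$.

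In all remaining cases, $L\vartheta_k(h)=o(\Psi)$. For $|h|>R$ this was shown in Part A. For $P_k<\Psi$ it follows from $|c_{jk}|\le\sqrt{\Psi/L}$ and (11). Thus $\Theta\ge Q-o(\Psi)$.

If $\Theta<Q-\varepsilon B$, then $\Psi=O(Q-\Theta)$, which contradicts this bound for large $N$. This proves (ii). ∎

## References

[1] S. Gao, W. Wang, M. Wang, Z. Zhang, Z. Yang, X. Qiu, B. Zhang, and Y. Wu, "A robust super-resolution gridless imaging framework for UAV-borne SAR tomography," arXiv:2402.01194, 2024.

[2] X. X. Zhu and R. Bamler, "Tomographic SAR inversion by $L_1$-norm regularization—The compressive sensing approach," *IEEE Trans. Geosci. Remote Sens.*, vol. 48, 2010.

[3] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] Z. Yang and L. Xie, "On gridless sparse methods for line spectral estimation from complete and incomplete data," *IEEE Trans. Signal Process.*, vol. 63, 2015.

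[5] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] W. Li, Z. Zhu, W. Gao, and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," arXiv:2105.14304.

[7] Y. Li and Y. Chi, "Off-the-grid line spectrum denoising and estimation with multiple measurement vectors," arXiv:1408.2242.

[8] C. Butucea, J.-F. Delmas, A. Dutfoy, and C. Hardy, "Simultaneous off-the-grid learning of mixtures issued from a continuous dictionary," arXiv:2210.16311.

[9] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[10] M. Golbabaee and C. Poon, "An off-the-grid approach to multi-compartment magnetic resonance fingerprinting," *Inverse Problems*, vol. 38, 2022.

[11] M. Ferreira Da Costa and Y. Chi, "On the stable resolution limit of total variation regularization for spike deconvolution," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

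[12] Q. Li and G. Tang, "Approximate support recovery of atomic line spectral estimation: A tale of resolution and precision," arXiv:1612.01459.

[13] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, 2011.

[14] M. Kolar, J. Lafferty, and L. Wasserman, "Union support recovery in multi-task learning," *J. Mach. Learn. Res.*, vol. 12, 2011.

[15] J. I. Marcum, "A statistical theory of target detection by pulsed radar," *IRE Trans. Inf. Theory*, vol. 6, 1960.

[16] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[17] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

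[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
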